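# Reconstruction on trees and the complexity bound: a sharp factor of two for frustrated channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mézard and Montanari showed that, for a frustrated symmetric channel, reconstruction on the $k$-ary tree is possible as soon as their complexity functional takes a negative value. We determine how much this criterion can lose. For every frustrated channel, the smallest arity $k_{\rm var}$ that it certifies and the true threshold $k_{\rm r}$ satisfy $k_{\rm r}\le k_{\rm var}\le 2k_{\rm r}-1$. Weakening the interaction never decreases $k_{\rm var}$.

In contrast, we construct frustrated channels on large alphabets for which an arbitrarily small additional noise, commuting with the channel, divides $k_{\rm r}$ by nearly two. Hence no bound that is monotone under such noise approximates the threshold of all frustrated channels within a factor smaller than two.

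For random factor graphs with $r$-ary constraints obeying the standard symmetry, balance and convexity conditions, we prove that the condensation degree is at most $r$ times the tree reconstruction degree. The constant $r$ is optimal.

## I. INTRODUCTION

A letter from an alphabet of size $q$ is placed at the root of a $k$-ary tree. Each vertex passes its letter to its children through independent copies of a channel $\pi$, which we take to be a symmetric, irreducible and aperiodic stochastic matrix. Reconstruction is *solvable* if the letters at depth $\ell$ retain information about the root as $\ell\to\infty$. Extra children can be ignored, so solvability holds exactly for $k\ge k_{\rm r}(\pi)$, for some threshold $k_{\rm r}(\pi)\in\{2,3,\dots,\infty\}$.

The Kesten–Stigum (KS) condition $k|\lambda_2(\pi)|^2>1$ implies solvability [2]. It is exact for the binary symmetric channel [3], and for three- and four-state Potts channels at large degree [4, 5]. Recent preprints extend this to every degree for three states and for the four-state ferromagnet [6]. In general it is not exact [4, 7]. In the other direction, reconstruction fails if the channel contracts relative entropy by a factor smaller than $1/k$ [8]. Both criteria can miss $k_{\rm r}$ by arbitrarily large factors (see Section IV A).

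Mézard and Montanari [1] introduced a criterion based on the complexity functional $\Sigma_k$ of spin glass theory. They proved that a negative value of $\Sigma_k$ implies solvability when the channel is *frustrated*, meaning that its non-trivial eigenvalues are negative. Throughout this paper we also allow zero eigenvalues. Let $k_{\rm var}(\pi)$ be the least $k$ for which $\Sigma_k$ takes a negative value. The bound $k_{\rm r}\le k_{\rm var}$ performed well in their numerical study. They did not expect it to be tight, and they gave no estimate of its error.

The Poisson analogue of $k_{\rm var}$ was later identified with the condensation threshold on random graphs [9, 10]. As far as I know, its ratio to the reconstruction threshold has been bounded only in particular models. For proper colorings with $q\to\infty$, the two thresholds are asymptotic to $q\log q$ and $2q\log q$ [11, 12].

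We show that colorings are asymptotically a worst case. For every frustrated channel,
$$k_{\rm r}\le k_{\rm var}\le 2k_{\rm r}-1 .$$
We then ask whether another criterion could do better. The KS and entropy contraction bounds never become more optimistic when a noise commuting with the channel is added. We prove that $k_{\rm var}$ shares this property, for positive semidefinite noise.

Our main construction shows that the true threshold does not share it. There are frustrated channels, with large $q$ and large threshold, for which an arbitrarily small amount of such noise nearly halves $k_{\rm r}$. As the noise increases, $k_{\rm r}$ can approximate any prescribed continuous profile between $K$ and $2K$, for some large $K$. Every monotone criterion therefore loses a factor of two in the worst case, and the Mézard–Montanari bound is optimal among them.

Several known ideas enter the proofs. The upper bound is an area argument in the spirit of the Maxwell construction of coding theory [13]. Its combinatorial analogue is the factor of two between peeling and the densest subgraph [14]. The monotonicity proof uses the positivity exploited in [1] and in the interpolation method [15]. The examples combine rare letters, used by Mossel to beat the KS bound [7], with the wave mechanism of spatial coupling [16].

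Mossel also proved that resampling the output from the whole alphabet never helps reconstruction [7]. Our noise resamples it within a class of letters. Monotonicity in the branch length, for channels $e^{tL}$, is a related question raised in [17]. Our families are not of that form.

Section II sets up the recursion. Section III proves the two-sided bound and monotonicity, and Section IV gives the examples. Section V treats random factor graphs. Section VI shows that the comparison of thresholds fails for ferromagnetic channels. One technical lemma is proved in the Appendix.

## II. DISTRIBUTIONAL RECURSION

### A. Definitions

We write $\langle h\rangle=q^{-1}\sum_x h(x)$ and multiply vectors pointwise. Let $\Lambda(z)=z\log z$, with natural logarithms. The matrix $J$ has all entries $1/q$, and $P=I-J$. The symbol $\preceq$ denotes the semidefinite order.

A posterior is represented by its density $f\ge0$, with $\langle f\rangle=1$. A law $Q$ of such densities is *consistent* if $\mathbb E f\equiv1$, and *trivial* if $f\equiv1$ almost surely. All laws below are consistent.

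Let $f_1,f_2,\dots$ be independent with law $Q$, and put $h_j=\prod_{i\le j}\pi f_i$. We denote by $\mathsf T_jQ$ the law of $h_j/\langle h_j\rangle$ after reweighting by $\langle h_j\rangle$. It is again consistent. We shall use the following result.

> **[1, Proposition 1].** Reconstruction on the $k$-ary tree is solvable if and only if $\mathsf T_kQ=Q$ has a non-trivial solution.

For independent $f\sim Q$ and $f'\sim Q'$, define
$$\mathcal E(Q,Q')=\mathbb E\,\Lambda(\langle f\,\pi f'\rangle),\qquad \mathcal V_j(Q)=\mathbb E\,\Lambda(\langle h_j\rangle).$$
In this notation the complexity of [1] is
$$\Sigma_k(Q)=\frac{k+1}{2}\,\mathcal E(Q,Q)-\mathcal V_{k+1}(Q). \tag{1}$$
It vanishes on the trivial law and attains its minimum by weak compactness. We set
$$k_{\rm var}(\pi)=\min\{k:\ \min_Q\Sigma_k(Q)<0\}.$$

A kernel is *frustrated* if $J-\pi\succeq0$. We say that $\pi'$ is *weaker* than $\pi$ if
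$$0\preceq J-\pi'\preceq J-\pi .$$
A *commuting noise* for $\pi$ is a symmetric, stochastic, positive semidefinite matrix $\sigma$ with $\sigma\pi=\pi\sigma$. If $\pi$ is frustrated, then $\pi\sigma$ is weaker than $\pi$, because $J-\pi\sigma=(J-\pi)\sigma$ and $0\preceq\sigma\preceq I$.

### B. Adding one branch

**Lemma 1.** *Let $L,L_1,L_2,\dots$ be i.i.d. bounded non-negative vectors with $\mathbb EL\equiv1$. Put $h_j=\prod_{i\le j}L_i$ and*
$$e_j=\mathbb E\Big[\langle h_j\rangle\,\Lambda\Big(\frac{\langle h_jL\rangle}{\langle h_j\rangle}\Big)\Big].$$
*Then $\mathbb E\Lambda(\langle h_n\rangle)=\sum_{j<n}e_j$ and $0\le e_0\le e_1\le\cdots$. Moreover, $e_1>0$ unless $L\equiv1$ almost surely.*

**Proof:** For a fixed $h\ge0$, averaging over $L$ gives
$$\mathbb E\Lambda(\langle hL\rangle)=\Lambda(\langle h\rangle)+\langle h\rangle\,\mathbb E\Lambda\big(\langle hL\rangle/\langle h\rangle\big). \tag{2}$$
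This proves the first claim. The function $(a,b)\mapsto a\Lambda(b/a)$ is jointly convex and $h_j$ is a martingale. Jensen's inequality therefore gives $0\le e_0$ and $e_j\le e_{j+1}$.

Suppose $e_1=0$. Then $e_0=0$, so $\langle L\rangle=1$ almost surely. It follows that $e_1=\mathbb E\Lambda(\langle L_1L\rangle)$, and hence $\langle (L_1-1)(L-1)\rangle=0$ almost surely. The second moment of this variable is $q^{-2}$ times the squared Frobenius norm of the covariance of $L$. Thus $L\equiv1$. ∎

For $L=\pi f$ with $f\sim Q$, we have $e_j=\mathcal E(Q,\mathsf T_jQ)$.

## III. THE VARIATIONAL BOUND

### A. A converse to the variational principle

The next lemma is the argument of [1, Appendix A], adapted to allow zero eigenvalues.

**Lemma 2.** *If $\pi$ is frustrated, the minimum of $\Sigma_k$ is attained at a fixed point of $\mathsf T_k$.*

**Proof:** Put $v=q^{-1/2}(J-\pi)^{1/2}f$, so that $\langle f\,\pi f'\rangle=1-v\cdot v'$. Since $\langle f\,\pi f\rangle\ge0$, we have $|v|\le1$. Also $\mathbb Ev=0$. Expanding $\Lambda(1-s)$, uniformly on $[-1,1]$, gives
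$$\mathcal E(Q,Q')=\sum_{n\ge2}\frac{\mathbb E_Q v^{\otimes n}\cdot\mathbb E_{Q'}v^{\otimes n}}{n(n-1)} .$$
Hence $\mathcal E(Q-Q',Q-Q')\ge0$, with equality only if $v$ has the same law under $Q$ and $Q'$. Moreover $\pi f=1-q^{1/2}(J-\pi)^{1/2}v$. Therefore $\Sigma_k(Q)$ and $\mathsf T_kQ$ depend on $Q$ only through the law of $v$.

Equation (2), applied with $L=\pi f'$ and $f'\sim Q'$, yields
$$\frac{d}{dt}\Sigma_k\big((1-t)Q+tQ'\big)\Big|_{t=0}=(k+1)\,\mathcal E(Q'-Q,\;Q-\mathsf T_kQ).$$
Let $Q$ be a minimizer and take $Q'=\mathsf T_kQ$. The derivative must be non-negative, so $v$ has the same law under $Q$ and $Q'$. Thus $Q'$ is also a minimizer, and $\mathsf T_kQ'=\mathsf T_kQ=Q'$. ∎

**Proposition 1.** *Every frustrated kernel satisfies*
$$k_{\rm r}(\pi)\le k_{\rm var}(\pi)\le 2k_{\rm r}(\pi)-1 .$$
*The second inequality holds without the frustration hypothesis.*

**Proof:** If $\min\Sigma_k<0$, Lemma 2 provides a non-trivial fixed point. This gives the first inequality, which is the bound of [1].

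For the second, suppose $k=k_{\rm r}(\pi)$ is finite, and let $Q$ be a non-trivial fixed point of $\mathsf T_k$. We use $Q$ as a trial distribution at arity $2k-1$. Apply Lemma 1 with $L=\pi f$. The fixed point equation gives $\mathcal E(Q,Q)=e_k$. Also $e_1>0$, since otherwise $\mathsf T_kQ$ would be trivial. As $k\ge2$,
$$\Sigma_{2k-1}(Q)=k\,e_k-\sum_{j=0}^{2k-1}e_j\le-\sum_{j=0}^{k-1}e_j<0 .\qquad∎$$

The complexity thus also gives a criterion for impossibility. If $\Sigma_{2k-1}$ is non-negative everywhere, reconstruction on the $k$-ary tree is unsolvable.

### B. Monotonicity

**Proposition 2.** *Let $\pi$ be frustrated and let $\pi'$ be weaker than $\pi$. Then $\min\Sigma_k^{\pi}\le\min\Sigma_k^{\pi'}$ for every $k$. Consequently*
$$k_{\rm var}(\pi)\le k_{\rm var}(\pi')\qquad\text{and}\qquad k_{\rm r}(\pi)\le2k_{\rm r}(\pi')-1. \tag{3}$$

**Proof:** The minimum of $\Sigma_k$ is continuous in the kernel. By mixing both kernels with the same small multiple of $J$, we may assume that their entries are positive.

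Put $\Delta=\pi'-\pi\succeq0$ and $\pi_u=\pi'-u\Delta$ for $u\in[0,1]$. These kernels are frustrated, and $\Delta$ annihilates constants. The arguments of $\Lambda$ in (1) are bounded away from zero. Hence $\Phi(u)=\min_Q\Sigma_k^{\pi_u}(Q)$ is Lipschitz. At an interior point of differentiability, $\Phi'(u)=\partial_u\Sigma_k^{\pi_u}(Q)$ for any minimizer $Q$. By Lemma 2 we can choose $Q=\mathsf T_kQ$.

For independent $f,f'\sim Q$ we have $\mathbb E\langle f\Delta f'\rangle=0$, so
$$\partial_u\mathcal E(Q,Q)=-\mathbb E\big[\langle f\Delta f'\rangle\log\langle f\pi_uf'\rangle\big]=:\Gamma .$$
For the vertex term, write $h_k=zg$ with $z=\langle h_k\rangle$. Then
$$\partial_u\mathcal V_{k+1}(Q)=-(k+1)\,\mathbb E\big[z\,\langle g\Delta f\rangle\big(1+\log z+\log\langle g\pi_uf\rangle\big)\big].$$
The terms $1+\log z$ disappear on averaging over $f$. Under the weight $z$, the density $g$ has law $\mathsf T_kQ=Q$. Thus $\partial_u\mathcal V_{k+1}=(k+1)\Gamma$, and
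$$\Phi'(u)=-\tfrac{k+1}{2}\,\Gamma .$$

Define $v$ as in Lemma 2 for the kernel $\pi_u$, and let $w=q^{-1/2}\Delta^{1/2}f$. Positivity of the entries keeps $|v|$ bounded away from $1$. Expanding the logarithm,
$$\Gamma=\sum_{n\ge1}\frac1n\,\mathbb E\big[(w\cdot w')(v\cdot v')^n\big]=\sum_{n\ge1}\frac1n\,\big|\mathbb E\,w\otimes v^{\otimes n}\big|^2\ge0 .$$
Hence $\Phi(1)\le\Phi(0)$, which proves the first claim and the first inequality in (3). The second follows from Proposition 1. ∎

## IV. THE FACTOR TWO CANNOT BE IMPROVED

### A. Channels with rare letters

Let $A$ be a real symmetric $n\times n$ matrix. For $q>n$, pad it with zeros to size $q\times q$ and set
$$\pi_{A,q}=J-q^{-2}PAP .$$
For large $q$ this is a symmetric stochastic matrix with positive entries. It is frustrated when $A\succeq0$. We call the letters $1,\dots,n$ *special* and the others *ordinary*.

Define the *weight* of a special letter $i$ in a set $S\subseteq\{1,\dots,n\}$, and the *core number* of $A$, by
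$$\omega_i(S)=\sum_{j\in S}A_{ij}^2,\qquad \kappa(A)=\max_{S\neq\emptyset}\ \min_{i\in S}\omega_i(S).$$
Informally, a special letter can be recognized when it has enough weight on letters that are themselves recognized one generation further down. The next lemma makes this precise. Its proof is in the Appendix.

**Lemma 3.** *Fix $n$, $C\ge1$ and $\gamma\in(0,1)$, and let $q\ge q_0(n,C,\gamma)$. Suppose that $|A_{ij}|\le C$ and $k=2\theta q^3\log q$, with $0<\theta\le C$.*

*(a) If $\theta\kappa(A)\le1-\gamma$, reconstruction for $\pi_{A,q}$ is unsolvable.*

*(b) It is solvable if some non-empty $S$ satisfies, for all $i\in S$ and all special $i'\ne i$,*
$$\theta\,\omega_i(S)\ge1+\gamma,\qquad \theta\sum_{j\in S}(A_{ij}-A_{i'j})^2\ge\gamma .$$

Two simple choices of $A$ show that the classical criteria have no guarantee like Proposition 1, even on frustrated kernels. For $A=(1)$, the lemma gives $k_{\rm r}\sim2q^3\log q$, while the KS condition requires $k\gtrsim q^4$.

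Next take $A=vv^{\mathsf T}$ with $v=(m^{1/4},1,\dots,1)\in\mathbb R^{m+1}$. Here $\kappa(A)\le|v|^2$, so $k_{\rm r}\ge(2-o(1))q^3\log q/|v|^2$. The point mass at the first letter has relative entropy $\log q$ with respect to the uniform law. Its image under the channel has relative entropy $(1+o(1))\sqrt m\,|v|^2/(2q^3)$. The entropy contraction bound therefore falls short of $k_{\rm r}$ by a factor of at least $(1-o(1))\sqrt m$.

### B. Prescribing the threshold

Given a partition of the alphabet into classes, let $U$ be the kernel that replaces a letter by a uniform letter of its class. It is an orthogonal projection.

**Proposition 3.** *Let $\varphi:[0,1]\to[1,2]$ be continuous, and let $0<\varepsilon<1$. There exist a frustrated kernel $\pi$ with positive entries, a partition whose kernel $U$ commutes with $\pi$, and numbers $p\in(0,\varepsilon)$ and $K>0$, such that the channels*
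$$\pi_t=\pi\,\big((1-pt)I+pt\,U\big)$$
*satisfy $|k_{\rm r}(\pi_t)/K-\varphi(t)|\le\varepsilon$ for every $t\in[0,1]$.*

The construction arranges the main special letters along long segments. An interior letter has weight close to $1/2$ on each side. A letter at the end of a segment lacks one side and needs support from elsewhere. If that support is insufficient, the segment unravels from its end. The support will be a difference of two large terms, only one of which is affected by the noise.

**Proof:** Choose $p>0$ much smaller than $\varepsilon$. Constants in $O(p)$ are absolute.

*Parameters.* Put $g(t)=1/\varphi(t)-1/2\in[0,1/2]$. By uniform continuity, there is $D\ge1$ such that $g(s)+D^2(t-s)^2\ge g(t)-p$ for all $s,t$. Choose a sufficiently fine grid $(t_a)_{a\in\mathbb Z_m}$ in $[0,1]$, with $m\ge2$. The functions $g_a(t)=g(t_a)+D^2(t-t_a)^2$ then satisfy
$$\big|\min_a g_a(t)-g(t)\big|\le p\qquad(0\le t\le1). \tag{4}$$
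Choose an integer $H\ge1/p$. Choose an integer $W$ so large that $c^2\le p$, where $c>0$ is defined by
$$c^2\sum_{j\in\mathbb Z}(1-|j|/W)_+^2=1 .$$
One more integer $N$ will be taken large. Terms $o(1)$ refer to $N\to\infty$ and are uniform in $t$.

*Letters.* A *site* is a pair $(a,j)$, with segment $a\in\mathbb Z_m$ and position $1\le j\le2W+2N$. The first $W$ and last $W$ sites of segment $a$ are its *end* sites, forming a set $Z_a$. Divide the remaining *bulk* sites into two sets $B_a^+$ and $B_a^-$ of size $N$.

Each site carries $H+1$ special letters, one *main* and $H$ *hidden*. These letters form a class. Ordinary letters form singleton classes. Let
$$w=(1,-1/H,\dots,-1/H)\in\mathbb R^{H+1},$$
where the first coordinate corresponds to the main letter. Note that $w\perp\mathbf 1$.

*Matrices.* Let $F$ be the matrix on sites with entries $c(1-|j-j'|/W)_+$ within a segment, and zero between segments. It is positive semidefinite, being a multiple of a Gram matrix of interval indicators. Set
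$$x=N^{-1/8},\qquad y=\frac{D}{xp\sqrt{2N}},\qquad \alpha_a^\pm=1-p\Big(t_a\pm\frac{\sqrt{g(t_a)}}{D}\Big),$$
and define vectors on sites by
$$u_a=x\mathbf 1_{Z_a}+y\big(\mathbf 1_{B^+_{a+1}}+\mathbf 1_{B^-_{a+1}}\big),\qquad v_a=x\mathbf 1_{Z_a}-y\big(\alpha_a^+\mathbf 1_{B^+_{a+1}}+\alpha_a^-\mathbf 1_{B^-_{a+1}}\big).$$
The matrix on special letters is
$$A_t=(1-pt)\Big(F+\sum_au_au_a^{\mathsf T}\Big)\otimes ww^{\mathsf T}+\Big(\sum_av_av_a^{\mathsf T}\Big)\otimes\mathbf 1\mathbf 1^{\mathsf T}\ \succeq\ 0 .$$
Multiplication by $U$, on either side, annihilates the first term and preserves the second. Also $U$ commutes with $J$ and $P$. Thus $\pi=\pi_{A_0,q}$ commutes with $U$, and $\pi_t=\pi_{A_t,q}$.

*Weights.* Consider the remainder $A_t-(1-pt)F\otimes ww^{\mathsf T}$. Its end–end entries are $O(N^{-1/4})$, its end–bulk entries are $O(N^{-1/2})$, and its bulk–bulk entries are $O(N^{-3/4})$. There are $O(1)$ end letters and $O(N)$ bulk letters.

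Every row of the remainder therefore has Euclidean norm $o(1)$, apart from the entries in an end row of segment $a$ that lie in bulk columns of segment $a+1$. The matrix $F$ vanishes at those positions. Hence, uniformly in $i$ and $S$,
$$\omega_i(S)=\sum_{j\in S}(F\otimes ww^{\mathsf T})_{ij}^2+d_i(S)+O(p)+o(1). \tag{5}$$
Here $d_i(S)=0$ for a bulk letter. For an end letter of segment $a$, $d_i(S)$ is its weight on the bulk letters of $S$ in segment $a+1$.

The entry of $A_t$ between a main letter of $Z_a$ and a main letter of $B^\pm_{a+1}$ is
$$xy(1-pt-\alpha_a^\pm)=\frac{D(t_a-t)\pm\sqrt{g(t_a)}}{\sqrt{2N}} .$$
Summing squares, we find that
$$\text{a main letter of }Z_a\text{ has weight exactly }g_a(t)\text{ on the main bulk letters of segment }a+1. \tag{6}$$

If $i$ is main and $i'\ne i$ is special, then $(F\otimes ww^{\mathsf T})_{ii}-(F\otimes ww^{\mathsf T})_{i'i}\ge c/W$. Fix $N$ so large that the $o(1)$ in (5) is at most $p$ in absolute value, and that
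$$(A_t)_{ii}-(A_t)_{i'i}\ge c/(3W) \tag{7}$$
for all such $i,i'$ and all $t$.

*The main letters support each other.* Let $S_0$ be the set of main letters. The sum in (5) equals $1$ for a main bulk letter and is at least $1/2$ for a main end letter. By (4) and (6),
$$\min_{i\in S_0}\omega_i(S_0)\ge1/\varphi(t)-O(p). \tag{8}$$

*No set does better.* Let $S$ be non-empty. If $S$ contains a hidden bulk letter, that letter has weight $O(p)$. If $S$ consists only of hidden end letters, all its letters have weight $O(p)$.

In the remaining case, $S$ contains a main letter and no hidden bulk letter. Call a segment *occupied* if $S$ contains one of its main letters. If every segment is occupied, choose $a$ minimizing $g_a(t)$. Otherwise choose an occupied segment $a$ such that $a+1$ is unoccupied.

Let $i$ be the leftmost main letter of $S$ in segment $a$. For this letter the sum in (5) is at most $(1+c^2)/2+1/H$. With the first choice of $a$, (4) and (6) give $d_i(S)\le g(t)+p$. With the second, $d_i(S)=0$. We conclude that
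$$\kappa(A_t)\le1/\varphi(t)+O(p). \tag{9}$$

*Conclusion.* The number of special letters is now fixed, and the entries of $A_t$ are bounded uniformly in $t$. Apply Lemma 3 with $\gamma=\min\{\varepsilon/8,\,c^2/(9W^2)\}$ and a suitable $C\ge3$. Put $K=2q^3\log q$, with $q$ large.

If $p/\varepsilon$ is small enough, (9) gives unsolvability for $k\le(\varphi(t)-\varepsilon/2)K$. Inequalities (7) and (8) give solvability for $k=\lceil(\varphi(t)+\varepsilon/2)K\rceil$. ∎

### C. Implications for other criteria

Call a function $b$ from frustrated kernels to $(0,\infty]$ *monotone* if $b(\pi\sigma)\ge b(\pi)$ for every commuting noise $\sigma$.

**Proposition 4.** *Suppose that $b$ is monotone and that $c_1k_{\rm r}(\pi)\le b(\pi)\le c_2k_{\rm r}(\pi)$ for all frustrated kernels, with constants $c_1,c_2>0$. Then $c_2\ge2c_1$. The function $k_{\rm var}$ is monotone and satisfies these inequalities with $c_1=1$ and $c_2=2$.*

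**Proof:** Apply Proposition 3 with $\varphi(0)=2$ and $\varphi(1)=1$. Then
$$c_1(2-\varepsilon)K\le b(\pi_0)\le b(\pi_1)\le c_2(1+\varepsilon)K .$$
Let $\varepsilon\to0$. The assertions about $k_{\rm var}$ are Propositions 1 and 2. ∎

The same example shows that the factor $2$ is optimal in Proposition 1 and in (3). In fact, for any $\varphi$ with these endpoint values, Propositions 1 and 2 give
$$(2-\varepsilon)K\le k_{\rm var}(\pi_t)\le2(1+\varepsilon)K\qquad(0\le t\le1).$$
The variational threshold stays almost constant while the true threshold follows $\varphi$.

## V. RELATION TO CONDENSATION ON RANDOM GRAPHS

### A. A universal inequality

Fix $r\ge2$. Let $\psi:\{1,\dots,q\}^r\to(0,2)$ be a random non-constant weight function with finitely many possible values. Place a Poisson$(dn/r)$ number of constraints on $n$ variables. Each receives an independent copy of $\psi$ and an independent uniform $r$-tuple of variables. Let $Z_n$ be the partition function.

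We assume the following conditions from [10].

- **SYM.** The law of $\psi$ is invariant under permutations of its arguments. Averaging $\psi$ over all but one argument gives a deterministic constant $\xi$.
- **BAL.** The function $\nu\mapsto\mathbb E\sum_\tau\psi(\tau)\prod_i\nu(\tau_i)$ on probability vectors is concave and is maximal at the uniform vector.
- **POS.** For all consistent $Q,Q'$, we have $\mathcal E(Q,\dots,Q)+(r-1)\mathcal E(Q',\dots,Q')\ge r\,\mathcal E(Q,Q',\dots,Q')$.

Here, for independent $f_i\sim Q_i$,
$$\mathcal E(Q_1,\dots,Q_r)=\mathbb E\,\Lambda\Big(\xi^{-1}q^{-r}\sum_\tau\psi(\tau)\prod_if_i(\tau_i)\Big).$$
Given $Q$, take independent $f_2,\dots,f_r\sim Q$ and put
$$L(x)=\xi^{-1}q^{1-r}\sum_{y_2,\dots,y_r}\psi(x,y_2,\dots,y_r)\prod_{i\ge2}f_i(y_i).$$
By SYM, $\mathbb EL\equiv1$. Let $h$ be the product of a Poisson$(d)$ number of independent copies of $L$, and define
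$$\mathcal B_d(Q)=\mathbb E\Lambda(\langle h\rangle)-\frac{d(r-1)}r\,\mathcal E(Q,\dots,Q),\qquad d_{\rm c}=\inf\{d:\sup_Q\mathcal B_d(Q)>0\}.$$
The number $d_{\rm c}$ is the condensation threshold, in the following sense.

> **[10, Theorem 2.2], extending [9].** Under SYM, BAL and POS, $n^{-1}\mathbb E\log Z_n\to\log q+(d/r)\log\xi$ for $d<d_{\rm c}$. For $d>d_{\rm c}$, the limit superior is strictly smaller.

In the associated broadcast process, each vertex has Poisson$(d)$ constraints below it. Each constraint has $r-1$ children. Given the parent letter $x$, their letters are drawn with probability proportional to $\psi(x,\cdot)$. The receiver knows the tree and the weight functions. Let $d_{\rm r}$ be the infimum of the degrees at which reconstruction is solvable.

**Proposition 5.** *Under the assumptions above, $d_{\rm c}\le r\,d_{\rm r}$.*

**Proof:** Suppose reconstruction is solvable at degree $d$. The posterior densities at the root converge by the backward martingale theorem, and their limit has a non-trivial law $Q$. Passing to the limit in the Bayes recursion shows that $Q$ is the law of $h/\langle h\rangle$ reweighted by $\langle h\rangle$.

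Apply Lemma 1 to the corresponding $L$, and let $e(s)$ be the average of $e_j$ over $j\sim\text{Poisson}(s)$. The $e_j$ are bounded and non-decreasing, so $e(s)$ is non-negative and non-decreasing. It is the derivative of $\mathbb E\Lambda(\langle h\rangle)$ with respect to the Poisson mean.

The fixed point equation gives $e(d)=\mathcal E(Q,\dots,Q)$, and $e(d)>0$ because $e_1>0$. For $d'>rd$,
$$\mathcal B_{d'}(Q)=\int_0^{d'}e(s)\,ds-\frac{d'(r-1)}r\,e(d)\ \ge\ \Big(\frac{d'}r-d\Big)e(d)>0 .\qquad∎$$

For the Potts antiferromagnet, the inequality $d_{\rm r}\le d_{\rm c}$ is [10, Corollary 1.5]. Hence $d_{\rm r}\le d_{\rm c}\le2d_{\rm r}$ for every $q\ge2$ and every finite inverse temperature $\beta>0$.

### B. Optimality of the constant

The example is a soft version of hypergraph coloring, whose asymptotic thresholds were computed by the cavity method in [18]. The proof adapts the second moment argument of [19] and the forcing argument of [20].

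**Proposition 6.** *Fix $r\ge2$, and let $\psi(\tau)=1-\vartheta\,\mathbf 1\{\tau_1=\dots=\tau_r\}$ with $\vartheta=1-1/q$. This model satisfies SYM, BAL and POS, and $d_{\rm c}/d_{\rm r}\to r$ as $q\to\infty$.*

**Proof:** SYM holds with $\xi=1-\vartheta q^{1-r}$, and BAL follows from the convexity of $\sum_x\nu(x)^r$. Removing the factor $\xi^{-1}$ inside $\Lambda$ does not affect POS. After expanding $\Lambda(1-s)$, POS follows term by term from $a^r+(r-1)b^r\ge rab^{r-1}$, applied to the non-negative mixed moments of $Q$ and $Q'$.

*Lower bound on $d_{\rm c}$.* Let $q\ge3$ divide $n$, and fix the number of constraints at $\lfloor dn/r\rfloor$. This changes $\mathbb E\log Z_n$ by $o(n)$. Let $Z'$ be the contribution of assignments using all letters equally often. Then $\mathbb EZ'=q^n\xi^{dn/r}e^{o(n)}$.

For a pair of such assignments, let $z_{xy}/q^2$ be the fraction of variables with letters $(x,y)$. The numbers $z_{xy}$ lie in $[0,q]$ and have average $1$. Put
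$$G_1(z)=z^r-1-r(z-1),\qquad G_2(z)=z\log z-z+1 .$$
Stirling's formula and $\log(1+s)\le s$ give
$$\frac1n\log\frac{\mathbb EZ'^2}{(\mathbb EZ')^2}\le o(1)+\max_z\ q^{-2}\sum_{x,y}\Big[\frac{d\,q^{2-2r}}{r\xi^2}\,G_1(z_{xy})-G_2(z_{xy})\Big].$$
Both $G_1$ and $G_2$ vanish together with their derivatives at $1$, and $G_1''/G_2''=r(r-1)z^{r-1}$ is increasing. Hence $G_1/G_2$ is increasing, and on $[0,q]$ it is at most $q^{r-1}/(\log q-1)$.

It follows that $\mathbb EZ'^2\le e^{o(n)}(\mathbb EZ')^2$ whenever $d\le r\xi^2q^{r-1}(\log q-1)$. By the Paley–Zygmund inequality, $Z_n\ge\mathbb EZ'/2$ with probability $e^{-o(n)}$. Changing one constraint changes $\log Z_n$ by a bounded amount. Azuma's inequality therefore gives $\mathbb E\log Z_n\ge\log\mathbb EZ'-o(n)$. By the theorem quoted above,
$$d_{\rm c}\ge(r-o(1))\,q^{r-1}\log q\qquad(q\to\infty).$$

*Upper bound on $d_{\rm r}$.* Take $d=(1+\gamma)q^{r-1}\log q$, with $0<\gamma<1$. We estimate letters recursively from the leaves. A constraint *excludes* a letter if all its children are estimated to have that letter. A vertex outputs the unique letter that is not excluded, if there is exactly one, and otherwise abstains.

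Let $a$ be the probability of a wrong output at the previous level, and $b$ the probability of abstention. By symmetry these do not depend on the true letter. Suppose that $a\le1/q$ and $b\le q^{-\gamma/2}$, as is true at the leaves.

Given the parent letter $x$, the numbers of constraints excluding the various letters $y$ are independent Poisson variables. Their means are
$$\frac{dq^{1-r}}{\xi}\Big[(1-b)^{r-1}-\vartheta\,s_y^{\,r-1}\Big],\qquad s_x=1-a-b,\qquad s_y=\frac a{q-1}\quad(y\ne x).$$
Thus some $y\neq x$ survives with probability at most $q^{-\gamma+o(1)}$. Independently, $x$ is excluded with probability $O(q^{-1}\log q)$. A wrong output requires both events, and abstention requires at least one. For large $q$ the bounds on $a$ and $b$ are preserved, so reconstruction is solvable.

Hence $d_{\rm r}\le(1+o(1))q^{r-1}\log q$. Together with Proposition 5, the two bounds prove the claim. ∎

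## VI. FERROMAGNETIC CHANNELS

The comparison (3) depends on the sign of the interaction. With the opposite sign, no constant factor suffices.

**Proposition 7.** *For every sufficiently large prime $q\equiv1\pmod 4$, there are symmetric kernels with $0\preceq\pi'-J\preceq\pi-J$ such that $k_{\rm r}(\pi)\ge\sqrt q$ and $k_{\rm r}(\pi')\le\lceil200\log(20q)\rceil$.*

**Proof:** Let $\Xi(x,y)$ be the Legendre symbol of $x-y$. This matrix is symmetric, with $\Xi J=0$ and $\Xi^2=qP$. Therefore $\Pi=(P+q^{-1/2}\Xi)/2$ is an orthogonal projection with $\Pi\preceq P$. Set
$$\pi=J+q^{-1/2}P,\qquad\pi'=J+q^{-1/2}\Pi .$$
Both are stochastic matrices with positive entries.

The channel $\pi$ copies its input with probability $q^{-1/2}$ and otherwise resamples uniformly. For $k<\sqrt q$ the cluster of copies of the root is almost surely finite, so reconstruction fails.

For $\pi'$ we have $(\pi'\Xi)(x,x')=\frac12\mathbf 1_{x=x'}+O(q^{-1/2})$. Suppose each child is estimated with error probability at most $1/20$, whatever its letter. For each candidate $x'$, average $\Xi(\hat y,x')$ over the $k$ child estimates $\hat y$. The mean of this average is at least $0.35$ for the true parent letter and at most $0.15$ for every other letter.

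By Hoeffding's inequality, comparing these averages with $1/4$ identifies the parent except with probability $qe^{-k/200}$. For the stated $k$ this is at most $1/20$, and induction on the depth finishes the proof. ∎

## VII. CONCLUSION AND OPEN PROBLEMS

On frustrated channels, the sign of the complexity determines the reconstruction threshold within a factor of two. A criterion with a better worst-case guarantee must sometimes predict that adding noise helps.

The optimality statements are asymptotic: the examples have large alphabets and large thresholds. We have not determined the best inequality for fixed $q$ or fixed $k_{\rm r}$. It would be interesting to know how quickly the worst ratio $k_{\rm var}/k_{\rm r}$ approaches two as either grows.

Proposition 2 uses the semidefinite order. It does not cover a general two-sided degradation $\pi\mapsto\sigma\pi\sigma$ in which $\sigma$ fails to commute with $\pi$. I do not know whether (3) holds for such degradations of frustrated channels.

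## APPENDIX: PROOF OF LEMMA 3

Write $\delta=1/q$, and let $A_i$ be row $i$ of $A$. Constants in $O(\cdot)$ depend only on $n$ and $C$. All ordinary letters have the same row in $\pi=\pi_{A,q}$. We use the index $0$ for any one of them.

### 1. Unsolvability

Let $X$ be the letter at a vertex, and let $Y$ be the observation $\ell$ generations below it. For special $j$, put $m_j=\mathbb P(X=j\mid Y)-\delta$, and define
$$M_\ell=q\,\mathbb E\,mm^{\mathsf T}.$$
Conditional expectation reduces variance, so $0\preceq M_\ell\preceq I$.

Given that the parent has letter $x$, the density of $Y$ with respect to its unconditional law is $L_x=1-\delta(PAm)(x)$. Thus $L_x=1+O(\delta)$ and $L_i-L_0=-\delta A_i\cdot m$. Put
$$\chi_i=k\,\mathbb E(L_i-L_0)^2=2\theta\log q\;A_i^{\mathsf T}M_\ell A_i .$$
Let $\nu_x$ be the joint law of the $k$ child observations given $x$, and let $R_i=d\nu_i/d\nu_0$. Expanding $(L_i/L_0)^{1+\tau}$ to second order and taking the $k$-th power gives, for $0<\tau\le1$,
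$$\mathbb E_{\nu_0}R_i^{1+\tau}\le\exp\Big[(1+O(\delta))\,\frac{\tau(1+\tau)}2\,\chi_i\Big]. \tag{10}$$

For $q\ge2n$, the mixture $\bar\nu=\delta\sum_x\nu_x$ satisfies $\bar\nu\ge\nu_0/2$. The posterior probability $\mu_i$ of the parent letter $i$ is therefore at most $\min(1,2\delta R_i)\le(2\delta R_i)^\tau$. By Bayes' rule,
$$(M_{\ell+1})_{ii}\le q\,\mathbb E_{\bar\nu}\mu_i^2=\mathbb E_{\nu_i}\mu_i\le(2\delta)^\tau\,\mathbb E_{\nu_0}R_i^{1+\tau}.$$
Take $\tau=\gamma/2$ and put $\beta=\gamma^3/10$. For large $q$, (10) yields
$$\theta A_i^{\mathsf T}M_\ell A_i\le1-\gamma/2\quad\Longrightarrow\quad(M_{\ell+1})_{ii}\le2q^{-\gamma^3/8+O(\delta)}\le q^{-\beta}. \tag{11}$$

By repeatedly removing a letter of least weight, we can number the special letters so that $\sum_{j\ge i}A_{ij}^2\le\kappa(A)$ for every $i$. We claim that $(M_\ell)_{ii}\le q^{-\beta}$ for all $\ell\ge i$.

Assume this for the letters $j<i$, and let $\ell\ge i-1$. Split $A_i$ into its coordinates $j\ge i$ and $j<i$. The triangle inequality and $M_\ell\preceq I$ give
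$$(A_i^{\mathsf T}M_\ell A_i)^{1/2}\le\kappa(A)^{1/2}+O(q^{-\beta/2}).$$
Since $\theta\kappa(A)\le1-\gamma$, implication (11) applies. This proves the claim.

For $\ell\ge n$ we now have $\chi_i\le O(\log q)\operatorname{tr}M_\ell\le1$. Taking $\tau=1$ in (10) gives $\mathbb E_{\nu_0}(R_i-1)^2=O(\chi_i)$. Since $\mu_i-\delta=\delta(\nu_i-\bar\nu)/\bar\nu$,
$$(M_{\ell+1})_{ii}=\delta\sum\frac{(\nu_i-\bar\nu)^2}{\bar\nu}\le2\delta\sum\frac{(\nu_i-\bar\nu)^2}{\nu_0}\le8\delta\max_j\mathbb E_{\nu_0}(R_j-1)^2,$$
where the sums run over observations. Hence
$$\operatorname{tr}M_{\ell+1}\le O(\delta\log q)\operatorname{tr}M_\ell ,$$
and $M_\ell\to0$ for large $q$. Ordinary letters have equal posterior probabilities at every depth $\ell\ge1$. The whole posterior therefore converges to the uniform law, which proves (a).

### 2. Solvability

Let $A_x^S=(A_{xj})_{j\in S}$ for special $x$. The hypotheses imply $\theta\ge1/(nC^2)$. Choose $\rho>0$ such that
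$$2\rho<\sqrt{\gamma/C},\qquad\big(\sqrt{1+\gamma}-\rho\sqrt C\big)^2\ge1+3\gamma/4 .$$
Then choose $\zeta\in(0,1/4)$ sufficiently small in terms of $n,C,\gamma,\rho$.

At every depth we construct an estimator with values in $S\cup\{0\}$. Let $\mathsf K(x,j)$ be the probability that it outputs $j$ when the true letter is $x$. We maintain the bounds
$$\mathsf K(j,j)\ge1-\zeta,\qquad\sum_{x\ne j}\mathsf K(x,j)\le\zeta\qquad(j\in S), \tag{12}$$
where the sum includes every ordinary letter. At depth zero, output the observed letter if it belongs to $S$, and $0$ otherwise.

Assume (12) for the children. Given the parent letter $x$, their estimates are independent with law $p_x=(\pi\mathsf K)(x,\cdot)$. For special $l$ and $j\in S$, (12) gives $(P\mathsf K)(l,j)=\mathbf 1_{l=j}+O(\zeta+\delta)$. Hence, for special $x$,
$$p_0(j)=\delta\big(1+O(\zeta+\delta)\big),\qquad p_0(j)-p_x(j)=\delta^2\big(A_{xj}+O(\zeta+\delta)\big).$$

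Let $N_j$ count the children with estimate $j$, and set
$$T_j=\frac{k\,p_0(j)-N_j}{k\delta^2}\qquad(j\in S).$$
The parent outputs $i\in S$ if $|T-A_i^S|\le\rho$, and outputs $0$ if there is no such $i$. The separation hypothesis makes this rule unambiguous.

If $x$ is special, $T$ has mean $A_x^S+O(\zeta+\delta)$. Each coordinate has variance $O(1/(k\delta^3))=O(1/\log q)$. By Chebyshev's inequality, $|T-A_x^S|\le\rho$ with probability $1-o(1)$. On this event the output is $x$ if $x\in S$, and $0$ otherwise.

Now let $x$ be ordinary. The output $i$ requires $T\cdot e\ge|A_i^S|-\rho$, where $e=A_i^S/|A_i^S|$. The variable $T\cdot e$ is a sum of $k$ independent centered terms, each bounded by $2/(k\delta^2)=O(\delta/\log q)$. Its variance is at most
$$\frac1{k\delta^4}\sum_{j\in S}e_j^2\,p_0(j)=\frac{1+O(\zeta+\delta)}{2\theta\log q}.$$
Bernstein's inequality bounds the probability of output $i$ by
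$$\exp\Big[-\big(1-O(\zeta+\delta)\big)\,\theta\,\big(|A_i^S|-\rho\big)^2\log q\Big]\le q^{-1-\gamma/2}.$$
The sum over all ordinary letters is therefore $o(1)$.

These estimates are uniform in the depth, so (12) is preserved for large $q$. At every depth, a letter $i\in S$ produces the output $i$ with probability at least $3/4$, while any other letter does so with probability at most $1/4$. Reconstruction is solvable. ∎
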